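# How Deep Must edGNN Be? Asymptotically Tight Bounds for Linear Graph Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The edGNN model classifies a directed labeled graph by summing node embeddings and applying a linear classifier. Its theoretical depth of $n$ layers for $n$-vertex graphs comes from comparing two graphs. A linear classifier must handle a whole dataset at once, and there the standard argument needs $2n-1$ layers. We show that the required depth lies between $n$ and $n+6\sqrt n+4$. If messages travel only along edge directions, it rises to $2n-2$ or $2n-1$, and it is at least $\lfloor(3n-1)/2\rfloor$ even on strongly connected graphs. The upper bound also implies that the Weisfeiler–Lehman test needs only $(1+o(1))n$ rounds on graphs of any size whose components have at most $n$ vertices.

## 1 Introduction

Message passing networks can match the Weisfeiler–Lehman (WL) test, with one layer per round (Morris et al., 2019; Xu et al., 2019). Jaume et al. (2019) carried this result over to directed labeled graphs with edGNN. For graph classification they apply a linear classifier to sums of node embeddings, and they give the number of vertices $n$ as the depth that theory calls for. After $n$ rounds, any two distinguishable graphs do have different color histograms. Different histograms can, however, be linearly dependent, and then a linear classifier may fail.

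The closest earlier work is that of Krebs & Verbitsky (2015), on a question of Norris (1995). For connected graphs with at most $n$ vertices and no common cover, they note that the color sets are *unequal* from round $n$ and *disjoint* from round $2n-1$. Disjointness gives linear independence, and $2n-1$ is the best previous bound we know for our problem. They also prove that disjointness can take $2n-16\sqrt n$ rounds, so this argument cannot lose its factor 2, and that distinguishing two graphs can take $n-O(\sqrt n)$ rounds. Boldi & Vigna (2002) give a $2n-2$ lower bound for distinguishing two vertices of directed multigraphs. Kiefer & McKay (2020) and Kiefer & de Mel (2025) sharpen the iteration bounds for one or two graphs.

In this paper, we determine the depth that the linear classifier needs, up to lower-order terms. Explicit datasets of four graphs show that depth $n$ cannot be reduced by a single layer, and that it is too small by a factor of almost 2 when edges are read in one direction only. Our main theorem shows that the first example is asymptotically the worst possible. Although node colors can keep changing their partition for almost $2n$ rounds, the linear relations among histograms are final after $n+O(\sqrt n)$.

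## 2 Theoretical framework

### 2.1 Notation and setup

A graph $G=(V,E)$ is finite and directed, with $E\subseteq V\times V$, so loops are permitted. It has node labels $l_V$ and edge labels $l_E$. We write $\mathcal N^I(v)$ for the in-neighbors of $v$, and $\mathcal N(v)$ for its in- and out-neighbors together. The vectors $p^I(v)$ and $p^O(v)$ count the incoming and outgoing edges of each label, and $p=(p^I,p^O)$. Components are taken with directions ignored.

#### 2.1.1 The Weisfeiler–Lehman algorithm

The test of Jaume et al. (2019) starts from $c^0(v)=l_V(v)$ and computes

$$c^{t+1}(v)=\Big(c^t(v),\;p(v),\;\{\!\{c^t(u):u\in\mathcal N(v)\}\!\}\Big).\tag{1}$$

We keep colors as nested tuples, so that they can be compared across graphs. We call $c^t(v)$ the *$t$-color* of $v$. The *histogram* $\chi_t(G)$ counts the vertices of each $t$-color.

### 2.2 Graph neural networks

With one-hot encodings of the labels, an edGNN layer is

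$$f^{(t)}(v)=\mathrm{ReLU}\Big(f^{(t-1)}(v)W_1^{(t)}+\sum_{u\in\mathcal N(v)}f^{(t-1)}(u)W_2^{(t)}+p^I(v)W_3^{(t)}+p^O(v)W_4^{(t)}\Big).\tag{2}$$

The *one-way* versions of Eqs. (1) and (2) replace $\mathcal N$ by $\mathcal N^I$ and omit $p^O$. They model a network run without reversed edges, an option that Jaume et al. (2019) test for node classification.

#### 2.2.1 Graph classification

A network of depth $T$ represents $G$ by the concatenation of the sums $\sum_v f^{(t)}(v)$ for $t=0,\dots,T$. Its *score* is an affine function of this vector, and its prediction is the sign of the score. Widths are unrestricted. The following lemma adapts the argument of Morris et al. (2019) and holds in both models.

**Lemma 2.1.** *On a finite set of graphs, the scores of depth-$T$ networks are exactly the affine functions of $\chi_T$.*

*Proof.* For $t\le T$, the embedding $f^{(t)}(v)$ is a function of $c^T(v)$, whatever the activation. This gives one inclusion.

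For the other, we make the embeddings of distinct $t$-colors linearly independent, by induction on $t$. This holds at $t=0$. If it holds at $t$, the four inputs of the next layer determine $c^{t+1}(v)$. A generic linear form $g$ in these inputs therefore takes distinct values $g_1<\dots<g_k$ on the $(t+1)$-colors. Constants are linear functions of $f^{(t)}(v)$, by independence. So we may use the units $\mathrm{ReLU}(g-\theta_j)$ with $\theta_j$ slightly below $g_j$. Their values form an invertible triangular matrix. ∎

**Definition 2.1.** Let $L(n)$ be the least $T$ such that every finite two-class dataset of graphs with at most $n$ vertices that some edGNN classifies correctly is classified correctly at depth $T$. Define $L^{\to}(n)$ in the same way for one-way networks, and $L^{\to}_{\rm sc}(n)$ for one-way networks on strongly connected graphs.

All three quantities are at most $2n-1$, because the partition of the union of two graphs is stable by then.

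**Theorem 2.1.** *For $n\ge5$,*

$$L(n)\ge n,\qquad L^{\to}(n)\ge 2n-2,\qquad L^{\to}_{\rm sc}(n)\ge\lfloor(3n-1)/2\rfloor .$$

*Each bound is witnessed by four graphs on which every shallower network errs, for every width and activation.*

The graphs are given in Section 3. Put $T_n=n+\lfloor6\sqrt n\rfloor+4$.

**Theorem 2.2.** *Let $G_1,\dots,G_r$ be graphs whose components have at most $n$ vertices, and let $a_1,\dots,a_r\in\mathbb R$. If $\sum_i a_i\chi_T(G_i)=0$ for some $T\ge T_n$, then $\sum_i a_i\chi_t(G_i)=0$ for all $t$.*

The proof is in the Appendix. It also covers the stronger relational WL test of Barceló et al. (2022), which pairs each neighbor's color with the label of the connecting edge.

**Corollary 2.1.** *We have $n\le L(n)\le n+6\sqrt n+4$ for $n\ge5$. Moreover, if WL distinguishes two graphs whose components have at most $n$ vertices, it does so within $T_n$ rounds.*

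*Proof.* By Theorem 2.2, each $\chi_t$ is a linear function of $\chi_{T_n}$ on the dataset, so Lemma 2.1 gives $L(n)\le T_n$. For the last claim, take $a=(1,-1)$. ∎

## 3 Examples

### 3.1 Datasets

We now prove Theorem 2.1. Each dataset has two positive and two negative graphs, with constant node labels. At the stated depth, the two positive histograms have the same sum as the two negative ones, so no affine function separates the classes. At large depth the four histograms are affinely independent, so Lemma 2.1 provides a correct classifier.

**Looped paths: depth $n-1$ fails.** Here all edges are present in both directions and have the same label. Let $P_m$ be the path $1,\dots,m$ with a loop at $m$. Let $C_2$ consist of two adjacent looped vertices, and let $C_3$ be a triangle. All vertices of $C_2$ and $C_3$ have the same $t$-color, which we call *regular*.

In $P_m$ and in the infinite ray $1,2,\dots$, vertex $i$ is regular exactly while $t<i$. For $t\le m$, each vertex of $P_m$ has the same $t$-color as in the ray. This follows by induction, because the loop at $m$ stands in for the neighbor $m+1$, and both $m$ and $m+1$ are regular at time $t-1$. Finally, vertex $n$ of $P_n$ is regular at time $n-1$. Hence

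$$\chi_{n-1}(P_n)+\chi_{n-1}(C_2)=\chi_{n-1}(P_{n-1})+\chi_{n-1}(C_3).$$

Eventually, the color of a path vertex determines its index and those of its neighbors. Each looped end then has a color found in no other graph of the dataset. Since $C_2$ and $C_3$ differ in size, the four histograms are affinely independent.

**Cycles with tails: one-way depth $2n-3$ fails.** Let $Q(\ell,m)$ be the directed path $0\to\dots\to m-1$ with edge label $\mathtt a$, together with an edge $\ell-1\to0$ labeled $\mathtt b$. The $t$-color of $i$ encodes exactly the first $t$ letters of the word $\mathtt a^i\mathtt b(\mathtt a^{\ell-1}\mathtt b)^\infty$.

Take $\ell\in\{n-2,n-1\}$. Vertex $n-1$ of $Q(\ell,n)$ is a sink, so deleting it changes no other color. Its two words agree in their first $2n-3$ letters. Thus, for $T=2n-3$,

$$\chi_T(Q(n-1,n))+\chi_T(Q(n-2,n-1))=\chi_T(Q(n-2,n))+\chi_T(Q(n-1,n-1)).$$

Eventually a color determines both $i$ and $\ell$, which makes the four histograms linearly independent.

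**Two delayed bits: one-way depth $\lfloor3(n-1)/2\rfloor$ fails.** Let $m=n-1$ and $q=\lfloor m/2\rfloor$. For $\alpha,\beta\in\{0,1\}$, define $G_{\alpha\beta}$ on $\{0,\dots,m\}$, with a single edge label, by

$$\mathcal N^I(0)=\{m-\alpha\},\qquad \mathcal N^I(q)=\{q-1,m-\beta\},\qquad \mathcal N^I(m-1)=\{m-2,m\},$$

and $\mathcal N^I(i)=\{i-1,i\}$ for all other $i$. These graphs are strongly connected.

Only vertex $0$ has in-degree other than 2, and the distance from $0$ to $i$ is $i$. So $i$ has the $t$-color of a graph with all in-degrees 2 exactly while $t\le i$. In particular, $m-1$ and $m$ have one common color in all four graphs through round $m-1$. Induction on $t$ gives two statements.

- Changing $\alpha$ does not change $c^t(i)$ for $t\le m+i$. Indeed, every in-neighbor $j$ of $i\ne0$ satisfies $j\ge i-1$.
- Changing $\beta$ does not change $c^t(i)$ for $t\le m+r(i)$, where $r(i)=i-q$ for $i\ge q$ and $r(i)=m-q+i$ for $i<q$. Indeed, every in-neighbor $j$ of $i\ne q$ satisfies $r(j)\ge r(i)-1$.

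At $T=m+q$, the color of $i$ is therefore independent of $\alpha$ if $i\ge q$, and of $\beta$ if $i<q$. Hence

$$\chi_T(G_{00})+\chi_T(G_{11})=\chi_T(G_{01})+\chi_T(G_{10}).$$

Eventually colors determine indices. The colors of $0$ and $q$ then reveal $\alpha$ and $\beta$, and by strong connectivity every vertex later receives both. The four histograms then have disjoint supports. ∎

### 3.2 Results and discussion

Table 1 collects the bounds.

*Table 1: Depth needed for linear classification of graphs with at most $n$ vertices.*

| Model | Graphs | Necessary | Sufficient |
|---|---|---|---|
| edGNN | all | $n$ | $n+6\sqrt n+4$ |
| one-way | all | $2n-2$ | $2n-1$ (standard) |
| one-way | strongly connected | $\lfloor(3n-1)/2\rfloor$ | $2n-1$ (standard) |

The last row shows that Theorem 2.2 needs each edge to carry information both ways. It is not enough that every vertex eventually hears from every other. Our first and third examples use loops. For simple undirected graphs, Theorem 2.2 and the lower bound of Krebs & Verbitsky (2015) still give $n\pm O(\sqrt n)$.

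We leave open whether $L(n)=n$ exactly, and whether $3/2$ is the right constant in the last row.

## 4 Appendix: Proof of Theorem 2.2

We find in each graph a vertex whose $T$-color occurs in no graph that is earlier in a suitable order. This makes the histograms triangular. The analogous fact for cyclic words is that every primitive word has an unbordered rotation (Lothaire, 1983). To locate the vertex, we grow regions around the vertices that are separated late and charge the growth to splits of color classes. This accounting is inspired by the moat growing of Goemans & Williamson (1995).

### 4.1 Reduction to quotients

A *weighted graph* has labels $l_V(x)$ and $p(x)$ on its vertices, and a vector $w(x,y)$ of nonnegative integers on each ordered pair. We require that $w(x,y)\ne0$ if and only if $w(y,x)\ne0$, and we then call $x$ and $y$ neighbors. The color $c^{t+1}(x)$ records $c^t(x)$, $p(x)$, and the total weight from $x$ to each $t$-color.

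Eq. (1) is the case $w(x,y)=\mathbf 1[y\in\mathcal N(x)]$. For the relational test, $w(x,y)$ counts the edges between $x$ and $y$ by label and direction. In both cases, input graphs satisfy $\|w(x,y)\|_1=\|w(y,x)\|_1$.

For vertices of the same or different graphs, let $s(x,y)=\min\{t:c^t(x)\ne c^t(y)\}$, possibly $\infty$. We use three facts.

- **(S1)** $s(x,z)\ge\min\{s(x,y),s(y,z)\}$, with equality if the two values on the right differ.
- **(S2)** If $s(x,y)\ge2$, then for each neighbor $a$ of $x$ there is a neighbor $b$ of $y$ with $s(a,b)\ge s(x,y)-1$.
- **(S3)** If $2\le s(x,y)=t<\infty$, then there are neighbors $a$ of $x$ and $b$ of $y$ with $s(a,b)=t-1$.

The first two follow from the definition. For (S3), some coordinate of the weight to some $(t-1)$-color differs, and is larger at $x$, say. The totals over the enclosing $(t-2)$-color agree, so another $(t-1)$-color inside it has larger weight at $y$. Choose $a$ and $b$ from these two colors.

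Call a weighted graph *reduced* if it is connected and $s(x,y)<\infty$ for all $x\ne y$. A connected input graph has a reduced quotient $B$. Its vertices are the classes of the relation $s=\infty$, and $w(C,C')=\sum_{y\in C'}w(x,y)$ for any $x\in C$. This standard construction preserves all colors (compare Boldi & Vigna, 2002; Bamberger, 2022). Double counting gives

$$|C|\,\|w(C,C')\|_1=|C'|\,\|w(C',C)\|_1,$$

so $B$ determines the class sizes up to a common factor.

Let $k_t(B)$ be the number of $t$-colors in $B$, and let $k(B)=(k_0(B),k_1(B),\dots)$.

**Proposition 4.1.** *Let $B$ be reduced with $n$ vertices, and let $T\ge T_n$. Then $B$ has a vertex $v$ with the following property. If $B'$ is reduced, contains the color $c^T(v)$, and satisfies $k(B')\le k(B)$ lexicographically, then $B'\cong B$.*

*Proof of Theorem 2.2.* Group the components of the $G_i$ by the isomorphism type of their quotient. This gives

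$$\sum_i a_i\chi_t(G_i)=\sum_B\lambda_B\,\chi_t(G_B)\quad\text{for all }t,$$

where $G_B$ is one component with quotient $B$ and $\lambda_B$ does not depend on $t$. Suppose that some $\lambda_B\ne0$, and choose such a $B$ with $k(B)$ lexicographically largest. By Proposition 4.1, some $T$-color of $B$ occurs in no other term with a nonzero coefficient. The sum is then nonzero at $t=T$, a contradiction. ∎

It remains to prove the proposition. If $n=1$, then $B'$ also has one vertex, and its 1-color determines it. So let $n\ge2$, and write $d$ for the distance in $B$.

### 4.2 Heights and moats

Let $\rho(x)=\max_{y\in B,\,y\ne x}s(x,y)$ be the round in which the color of $x$ becomes unique. By (S3), each of the rounds $1,\dots,\rho(x)$ increases the number of colors. Hence $\rho(x)\le n-1$.

Put $K=\lceil\sqrt{n/2}\,\rceil-1$. Scan the vertices in order of decreasing $\rho$, and add a vertex to a set $Z$ if its distance from all those already added exceeds $2K$. The balls of radius $K$ around the vertices of $Z$ are disjoint and have at least $K+1$ vertices each. So $|Z|\le n/(K+1)$. With $H=n+2|Z|$, the integer $H+4K+4$ is at most $n+4\sqrt{2n}+4$, and therefore

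$$H+4K+4\le T.\tag{3}$$

For each $z\in Z$, fix $z'$ with $s(z,z')=\rho(z)$. Define the *height*

$$h(x)=\max_{z\in Z}\big(\rho(z)-\min\{d(x,z),d(x,z')\}\big).$$

Heights of neighbors differ by at most 1. All but at most $2|Z|$ vertices have a higher neighbor. By the choice of $Z$,

$$\rho(x)\le h(x)+2K.\tag{4}$$

The following notions refer to a fixed integer *level* $t\ge1$.

- A vertex is *high* if its height exceeds $t$.
- The *moats* are the components of the subgraph formed by the edges with a high endpoint. Their vertices have height at least $t$, and a high vertex has all its neighbors in its own moat.
- The vertices lying in moats are partitioned into *classes* by the relation $s\ge t$.
- Each class is partitioned into *pieces*. Two distinct vertices share a piece if both are high and $s>t$.
- A *split pair* consists of two vertices in different pieces of one class.

Let $\delta_t$ be the number of pieces minus the number of classes, and let $V_+=\{x:h(x)\ge1\}$.

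**Lemma 4.1.** $\sum_{t\ge1}\delta_t\le|V_+|$.

*Proof.* In each class at level $t$, choose split pairs that form a spanning tree on its pieces. This selects $\delta_t$ pairs within $V_+$. We claim that the pairs selected at all levels form a forest. Otherwise, let $t$ be the lowest level on a cycle. Every pair of higher level lies inside one piece of level $t$. Contracting these pieces gives a cycle among the pairs selected at level $t$, which is impossible. ∎

Facts (S2) and (S3) have the following consequences at each level.

- **(M1)** If $a\ne b$ share a piece, then each neighbor of $a$ shares a class with a neighbor of $b$.
- **(M2)** If $a\ne b$ share a class and lie in moats $M$ and $M'$, possibly equal, then there is a split pair $(a_0,b_0)\in M\times M'$ with $d(b,b_0)\le s(a,b)-t$.

For (M2), apply (S3) as long as the two vertices share a piece. Each step stays in $M\times M'$, keeps $s\ge t$, and lowers $s$ by one.

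Link two moats if some class meets both, and call the components of this relation *clusters*. For a cluster $\mathcal C$, let $\delta(\mathcal C)$ be its contribution to $\delta_t$, and let $|\mathcal C|$ be its number of moats. Call $\mathcal C$ *tight* if $\delta(\mathcal C)<|\mathcal C|$. For moats $M\ne M'$, let $R(M,M')$ be the set of vertices of $M$ whose piece meets $M'$. All of these vertices are high.

**Lemma 4.2.** *A tight cluster $\mathcal C$ has $\delta(\mathcal C)=|\mathcal C|-1$, and each $M\in\mathcal C$ satisfies the following.*

*(a) No class contains two vertices of $M$.*

*(b) Every high vertex of $M$ lies in $R(M,M')$ for some other $M'\in\mathcal C$.*

*(c) If $R(M,M')\ne\emptyset$, then $M\times M'$ contains exactly one split pair $(a_0,b_0)$, and $R(M,M')$ has no outside neighbor other than $a_0$.*

*Proof.* Let $U$ be the union of some, but not all, moats of $\mathcal C$. We first show that $U$ contains a whole piece of a class that is not contained in $U$. Let $A$ be the set of vertices of $U$ whose class leaves $U$. It is nonempty because $\mathcal C$ is a cluster. If the piece of every $a\in A$ also left $U$, then (M1) would make $A$ closed under taking neighbors. This is impossible, since $B$ is connected.

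We now merge the moats of $\mathcal C$ into groups, starting with one group per moat. Call a class of $\mathcal C$ *crossing* if no single group contains it. Whenever a crossing class has each of its pieces inside a group, merge the groups that it meets. A class with $j$ pieces contributes $j-1$ to $\delta(\mathcal C)$, is used at most once, and lowers the number of groups by at most $j-1$.

Suppose that the process stops with $g\ge2$ groups. The used classes contribute at least $|\mathcal C|-g$. By the first paragraph, each group contains a piece of a crossing class. Each crossing class also has a piece contained in no group. The crossing classes therefore contribute at least $g$ more, which contradicts tightness.

So the process ends with one group, and $\delta(\mathcal C)=|\mathcal C|-1$. Equality forces every class with several pieces to be used, at a moment when its pieces lie in distinct groups. Hence no split pair lies within one moat, and (M2) gives (a).

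Every split pair in $M\times M'$ belongs to the class whose use united $M$ and $M'$. By (a), there is at most one such pair. If $R(M,M')\ne\emptyset$, there is one by (M2). By (M1), a neighbor of $R(M,M')$ shares a class with a vertex of $M'$. It therefore lies in $R(M,M')$ or equals $a_0$. This proves (c).

For (b), let $a\in M$ be high. There are $z\in Z$ and an ordering $z_1,z_2$ of $z,z'$ with $\rho(z)-d(a,z_1)>t$. Using (S2), mirror a shortest path from $z_1$ to $a$ by a walk from $z_2$ to some vertex $b$. After $i$ steps, both heights and the value of $s$ are at least $\rho(z)-i>t$. So each walk stays in one moat, and $a$ and $b$ share a piece. The two moats differ, by (a) applied to $z_1$ and $z_2$. ∎

A *twin* is a tight cluster with exactly two moats. It *separates* $x$ and $y$ if they are high vertices of its two different moats.

### 4.3 Choosing the vertex

Give each non-loop edge $ab$ of $B$ the value $h(a)+h(b)$, and let $F$ be a spanning tree of maximum total value. We use two standard properties. The tree $F$ contains an edge of largest value at each vertex. If two vertices are joined in $B$ by edges of value at least $\nu$, then their path in $F$ also uses only such edges.

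**Lemma 4.3.** *If no twin at any level separates $x$ and $y$, then $h(x)+h(y)+d_F(x,y)\le2H$.*

*Proof.* Call an edge of $F$ *flat* if its ends have equal height. Call a vertex a *valley* if it has at least two higher neighbors in $F$. At least $n-2|Z|$ vertices have a higher neighbor in $F$. Counting the other edges at their lower ends gives

$$\#\text{flat}+\#\text{valleys}\le2|Z|-1.\tag{5}$$

Let $\pi$ be the path from $x$ to $y$ in $F$. At level $t$, let $m_t$ be the number of moats that contain a high vertex of $\pi$. We claim that $m_t\le\delta_t$.

A cluster that is not tight contributes at most $\delta(\mathcal C)$ to $m_t$. Suppose that $\pi$ contains a high vertex of a moat $M$ in a tight cluster. By Lemma 4.2, this vertex lies in a set $R(M,M')$ with at most one outside neighbor. A simple path cannot both enter and leave such a set, so $x$ or $y$ is a high vertex of $M$. Thus at most two moats of the cluster are counted. A tight cluster has at least two moats by (b). Its count can therefore exceed $|\mathcal C|-1$ only if it is a twin separating $x$ and $y$. This proves the claim.

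Let $r_t$ be the number of maximal runs of high vertices along $\pi$. The edges forming the moats are those of value at least $2t+1$. So $\pi$ meets each moat in a subpath in which every edge has a high end. Consecutive runs in that subpath are separated by a single vertex, which is a valley of height $t$. By Lemma 4.1,

$$\sum_{t\ge1}r_t\le|V_+|+\#\text{valleys}.$$

The number of edges of $\pi$ between heights $t$ and $t+1$ is

$$2r_t-\mathbf 1[h(x)>t]-\mathbf 1[h(y)>t].$$

Sum this over $t\ge1$. Every remaining edge of $\pi$ is flat or has an end outside $V_+$. Hence

$$d_F(x,y)+h(x)+h(y)-2\le2\sum_{t\ge1} r_t+\#\text{flat}+2(n-|V_+|).$$

By Eq. (5), the right side is at most $2n+4|Z|-2=2H-2$. ∎

**Lemma 4.4.** *There is a vertex $v$ with $h(x)+d(v,x)\le H$ for all $x\notin Y$, where $Y$ is either empty or the set of high vertices of one moat of a twin.*

*Proof.* Let $A_x$ be the ball in $F$ around $x$ of radius $H-h(x)\ge0$. Pairwise intersecting subtrees of a tree have a common vertex, and $d\le d_F$. It therefore suffices to choose $Y$ so that the balls $A_x$ with $x\notin Y$ intersect pairwise.

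If no two balls are disjoint, take $Y=\emptyset$. Otherwise, by Lemma 4.3, every pair with disjoint balls is separated by a twin. Choose such a pair $x,y$ and a separating twin $\{M,M'\}$ whose level $t$ is as small as possible. Let $Y$ be the set of high vertices of $M'$.

*Claim: if $A_u\cap A_{u'}=\emptyset$ and $u\in M\cup M'$, then $\{M,M'\}$ separates $u$ and $u'$.*

Some twin at a level $t'\ge t$ separates them. By Lemma 4.2(b), at that level $u$ shares a piece with a vertex $b\ne u$ in the moat of $u'$. At level $t$, the vertices $u$ and $b$ still share a piece, $b$ and $u'$ still share a moat, and all three are high. This moat belongs to the cluster $\{M,M'\}$, and by Lemma 4.2(a) it is not the moat of $u$. The claim follows.

Now suppose that $u,u'\notin Y$ have disjoint balls. By the claim, both lie outside $M\cup M'$. By the claim again, each of $A_u$ and $A_{u'}$ meets both $A_x$ and $A_y$. Both then contain the path in $F$ that connects the disjoint subtrees $A_x$ and $A_y$, a contradiction. ∎

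### 4.4 Proof of Proposition 4.1

Take $v$ and $Y$ from Lemma 4.4, and set $\tau(x)=T-d(v,x)$. By Eqs. (3) and (4),

$$\tau(x)\ge h(x)+4K+4\ge\rho(x)+2\qquad(x\notin Y).\tag{6}$$

We first define an exceptional set $D\subseteq Y$. If $Y=\emptyset$, let $D=\emptyset$. In that case Step 2 below and the second case of Step 3 are not needed.

Otherwise, let $\{M,M'\}$ be the twin, at level $t$, with $Y\subset M'$. Let $(a_0,b_0)\in M\times M'$ be its split pair. A vertex of a moat that is not high has a high neighbor. So, by Lemma 4.2, $a_0$ and $b_0$ are exactly the vertices of the twin that are not high. Moreover, its classes are the pairs $\{y,\psi y\}$ for a bijection $\psi:M'\to M$. Put

$$\theta=t+2K+1,\qquad D=\{y\in Y:s(y,\psi y)>\theta\}.$$

By Eq. (4), every vertex that is not high has $\rho<\theta$. Vertices in different classes have $s<t$. Hence

$$s(a,x)<\theta\quad\text{if }a\in M\cup M'\text{ and }x\text{ is outside the class of }a.\tag{7}$$

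For $y\in Y\setminus D$, (M2) gives $d(y,b_0)\le2K+1$. Applying Eq. (6) to $b_0$ gives $\tau(y)\ge\theta+2$, while $\rho(y)\le\theta$ by Eq. (7). Altogether,

$$\tau\ge\rho+2\ \text{ outside }D,\qquad \tau\ge\theta\ \text{ on }(M\cup M')\setminus D.\tag{8}$$

Let $B'$ be as in the proposition. We construct an isomorphism $\varphi:B\to B'$.

**Step 1: vertices outside $D$.** For $x\notin D$, use (S2) to mirror a shortest path from $v$ to $x$, starting at a vertex of $B'$ with color $c^T(v)$. This gives a vertex $\varphi x$ with $s(x,\varphi x)>\tau(x)$. By Eq. (8) and (S1),

$$s(\varphi x,\varphi y)=s(x,y)\qquad(x,y\notin D).\tag{9}$$

**Step 2: vertices in $D$.** Each $y\in D$ has the same $\theta$-color as $\psi y\notin D$. So Eq. (9) gives $k_j(B')\ge k_j(B)$ for $j\le\theta$, and the lexicographic hypothesis forces equality. Thus every vertex of $B'$ has the $\theta$-color of some $\varphi x$ with $x\notin D$.

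We extend $\varphi$ so that every $y\in M'$ satisfies

$$c^\theta(\varphi y)=c^\theta(y),\qquad s(\varphi y,\varphi\psi y)\le s(y,\psi y).\tag{10}$$

This already holds on $M'\setminus D$. Treat the vertices $y\in D$ in order of increasing $r=s(y,\psi y)$. By (S3) and Eq. (7), $y$ has a neighbor $u\in M'$ with $s(u,\psi u)=r-1$, so Eq. (10) holds for $u$. Using (S2), choose a neighbor $\varphi y$ of $\varphi u$ with $s(y,\varphi y)\ge\theta$.

Let $x\notin D$ be such that $\varphi x$ and $\varphi y$ have the same $\theta$-color. Then $\varphi x$, $\varphi y$, $y$, $\psi y$ and $\varphi\psi y$ all have the same $(\theta-1)$-color. Eq. (9) gives $s(x,\psi y)\ge\theta$, so $x=\psi y$ by Eq. (7). Hence $c^\theta(\varphi y)=c^\theta(\varphi\psi y)=c^\theta(y)$, which is the first part of Eq. (10).

Suppose that the second part fails. Since $\tau(\psi y)\ge r$, we get $s(\varphi y,\psi y)>r$. Adjacency is symmetric, so $\varphi u$ is a neighbor of $\varphi y$. By (S2), $\psi y$ has a neighbor $b\in M$ with $s(\varphi u,b)\ge r>\theta$. Then $b$ has the $\theta$-color of $u$, so $b=\psi u$. As $\tau(\psi u)\ge r+1$, it follows that $s(\varphi u,\varphi\psi u)\ge r$. This contradicts Eq. (10) for $u$.

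We now have

$$s(\varphi x,\varphi y)\le s(x,y)\qquad\text{for all }x\ne y\text{ in }B.\tag{11}$$

For pairs $\{y,\psi y\}$ this is Eq. (10). Any other pair that meets $D$ has $s<\theta$. Replacing its members in $D$ by their images under $\psi$ preserves $\theta$-colors in both graphs, and Eq. (9) then applies.

**Step 3: weights.** Eq. (11) holds also when $D=\emptyset$, by Eq. (9). It shows that $\varphi$ is injective and that $k_j(B')\ge k_j(B)$ for all $j$. The lexicographic hypothesis forces equality for all $j$. Both graphs are reduced, so $\varphi$ is a bijection.

The map $\varphi$ preserves 1-colors, and hence the labels and the total weight leaving each vertex. Since weights are nonnegative, it suffices to prove $w(\varphi x,\varphi a)=w(x,a)$ for each neighbor $a$ of a vertex $x$. This also shows that $\varphi x$ has no further neighbors.

*First case: neither $x$ nor any of its neighbors lies in $D$.* Put $j=\rho(a)$. The $j$-color of $a$ occurs only at $a$ in $B$. By Eqs. (8) and (11), it occurs exactly at $\varphi a$ in $B'$. Moreover, $\tau(x)\ge\tau(a)-1\ge j+1$, so $x$ and $\varphi x$ have the same $(j+1)$-color. The two weights are therefore equal.

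*Second case: $x$ lies in $D$ or has a neighbor there.* Then $x\in M'$. Also $\rho(x)\ge\theta$, by the definition of $D$ and (S2). So $x$ is high, and all its neighbors $a$ lie in $M'$.

By Eqs. (7) and (11), the $(\theta-1)$-color of $a$ occurs in $B$ only at $a$ and possibly $\psi a$, and in $B'$ only at $\varphi a$ and possibly $\varphi\psi a$. The vertex $\psi a\in M$ falls under the first case and is not adjacent to $x$. Hence $\varphi\psi a$ is not adjacent to $\varphi x$. The equality $c^\theta(x)=c^\theta(\varphi x)$ now gives $w(\varphi x,\varphi a)=w(x,a)$.

Thus $\varphi$ is an isomorphism. This proves Proposition 4.1, and with it Theorem 2.2. ∎
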